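# Sublinear Detection of Long Edges: The Price of Unknown Orientation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sublinear edge detector can read only a small part of its input. Horev et al. showed that, for a thin fiber running from left to right, whole columns are an optimal choice under a worst-case Kullback–Leibler criterion. They handle vertical edges by transposing the image, which doubles the budget. Is this doubling necessary? We study deterministic, nonadaptive schemes that sample a fraction $\rho$ of a $d$-dimensional image of side $n$, where $1/n\ll\rho\ll1$. The fiber has slopes at most $\lambda\in(0,1]$ relative to an unknown coordinate axis, and second derivatives at most $1/R$. If $\rho R\to\infty$, and in particular for straight fibers, not knowing the axis is asymptotically free. If $\rho R\to0$, it costs asymptotically a factor of exactly $1+(d-1)\lambda$, and we determine the whole tradeoff between the axes. In both regimes the optimum is attained by tilted strips with thickened junctions. The converse covers arbitrary sets of pixels and rests on the rank-one structure of concentrated gradients.

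**Key words.** edge detection, sublinear algorithms, design of experiments, rank-one theorem

**AMS subject classifications.** 68U10, 62K05, 62F03, 49J45

## 1. Introduction.

When an image is too large to be processed in the available time, the first task of an edge detector is to select the pixels it will examine. Horev, Nadler, Arias-Castro, Galun, and Basri [8] posed this as a problem of experimental design. They score a sampling scheme by the smallest Kullback–Leibler (KL) divergence between pure noise and an image containing one long fiber. This score is proportional to the smallest *overlap*, the number of sampled pixels on the fiber. For fibers that cross an $n\times n$ image from left to right, they proved that $Ln$ pixels guarantee an overlap of at most $L$, and that $L$ whole columns attain it.

Columns may miss a vertical fiber altogether. The complete algorithm of [8] therefore runs again on the transposed image, so the same total budget guarantees an overlap of only about $L/2$. In a volume this becomes $L/3$. Yet every pixel lies on fibers of all orientations, and there is no evident reason to reserve it for one of them. This leads to our question: How much does it cost not to know the orientation of an edge?

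The answer depends on how quickly the edge can turn. If a fraction $\rho$ of the image is sampled, a fiber meets on average one sampled pixel every $1/\rho$ steps. Suppose that its slopes are at most $\lambda$ and its second derivatives at most $1/R$. For schemes fixed in advance, as $\rho\to0$ and $L\to\infty$, we prove the following.

(i) If $R\gg1/\rho$, a single scheme guarantees an overlap of $(1-o(1))L$ for all orientations.

(ii) If $R\ll1/\rho$, the best guarantee in dimension $d$ is $(1+o(1))L/(1+(d-1)\lambda)$.

Thus, for the straight edges studied in [8], transposition wastes half of the budget. For flexible edges in the same range of angles, $\lambda=1$, it is asymptotically optimal.

Section 2 describes the model. Section 3 presents the main theorem and the sampling schemes. Section 4 contains the proofs and a consequence for the probability of error. Open questions appear in section 5.

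**1.1. Related work.** Detection limits for geometric objects in fully observed images are studied in [3], [10]. The strip-based method of [8] was extended to curved edges in [13]. We are not aware of an earlier optimality result for the criterion of [8] with more than one axis.

One special case of (i) is routine. There are only polynomially many digital straight lines, so a random scheme handles straight fibers when $L\gg\ln n$; compare the discrepancy bound in [9]. Our construction needs no such condition on $L$ and applies to curves. Its use of parallel families in several directions recalls the longimeter of Steinhaus [12].

Our main contribution is (ii). Its proof draws on a principle from the calculus of variations: a gradient that concentrates on a small set behaves like a matrix of rank one. This goes back to Alberti [1]; for the relation between null sets and Lipschitz curves, see [2]. The corresponding statement for concentrating sequences is Bouchitté's vanishing mass conjecture (see [5]), recently proved by Gennaioli and Rindler [6]; see also [4]. Lemma 4.2 below is a version of that result for gradients. We do not claim it as new, but we include a direct proof. What we add is the reduction of the sampling problem to this principle, the resulting sharp constants, and the matching schemes.

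## 2. Problem setup.

Let $G=\{1,\dots,n\}^d$, where $d\ge2$, and fix $\lambda\in(0,1]$. An *$i$-curve* is a map $\gamma$ from an interval to $\mathbb R^d$ such that $\gamma_i(t)=t$ and every other coordinate is $\lambda$-Lipschitz. We call these other coordinates *transverse*, and $\lambda$ the *slope bound*.

Given $R\in[0,\infty]$, an $i$-curve $\gamma:[1,n]\to[1,n]^d$ is *admissible* if it is $C^2$ and $|\gamma_j''|\le1/R$ for all $j$. For $R=0$ we impose no smoothness, and $R=\infty$ gives straight lines. The associated *$i$-fiber* is
$$\Gamma=\{[\gamma(t)]:t=1,\dots,n\},$$
where $[\cdot]$ rounds each coordinate to the nearest integer, with ties rounded up.

The image is either $I=\xi$ or $I=\mu\mathbf 1_\Gamma+\xi$. The contrast $\mu>0$ is known, the fiber and its axis are unknown, and $\xi$ has independent $\mathcal N(0,\sigma^2)$ entries. A *sampling scheme* with budget $s$ is a fixed set $A\subset G$ with $|A|\le s$. As computed in [8, (3.6)], the KL divergence between the two distributions of the sampled values is $\mu^2|A\cap\Gamma|/2\sigma^2$. We therefore study
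$$k_i(A)=\min_{i\text{-fibers }\Gamma}|A\cap\Gamma|,\qquad k^*=\max_{|A|\le s}\ \min_i k_i(A).$$

Put $\rho=s/n^d$ and $L=s/n^{d-1}=\rho n$. The $n^{d-1}$ fibers parallel to axis $i$ are disjoint, so
$$k_i(A)\le L.\tag{2.1}$$
For integer $L$, whole slices orthogonal to axis $i$ attain this bound for that axis. Hence $L/k^*$ measures the price of unknown orientation.

In all asymptotic statements $d$ and $\lambda$ are fixed, $s$ and $R$ depend on $n$, and
$$n\to\infty,\qquad\rho\to0,\qquad L\to\infty.\tag{2.2}$$
This includes all budgets $s=n^\beta$ with $d-1<\beta<d$.

## 3. Sampling under unknown orientation.

We begin with straight fibers in the plane, for which there is a simple scheme with a nonasymptotic guarantee. We then state the general result and describe the schemes that attain it.

**3.1. Straight fibers.** A line of slope $b$ spends about $a/(1-b)$ steps in a diagonal strip of horizontal width $a$. It spends about $a/(1+b)$ steps in the opposite diagonal strip. The sum is at least $2a$, which suggests sampling the two diagonals.

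**Proposition 3.1.** *Let $d=2$, $\lambda=1$, and $R=\infty$. For every integer $1\le r\le n$ there is a scheme $A$ with $k_1(A),k_2(A)\ge r$ and*
$$|A|\le(r+1)n+32r^2.$$

*Proof.* Write $r+1=a_1+a_2$ with integers satisfying $|a_1-a_2|\le1$. Let $A$ consist of the strips
$$0\le x-y<a_1\qquad\text{and}\qquad0\le x+y-n-1<a_2,$$
together with all pixels at $\ell_\infty$ distance less than $2r$ from a corner or from the center. This gives the stated size.

Consider a line $y=f(x)$ of slope $b\in[-1,1]$ crossing the image; the other orientation is treated in the same way. If $|b|=1$, its fiber is a main diagonal and lies in $A$. Otherwise, the integers $x$ for which $(x,[f(x)])$ satisfies the respective strip inequalities are those in two half-open intervals of lengths $a_1/(1-b)$ and $a_2/(1+b)$. Both intervals meet $[1,n]$, since the line meets both diagonals.

If an interval contains an integer outside $[1,n]$, it also contains $1$ or $n$, and an end pixel of the fiber is within distance $r$ of a corner. If the intervals share an integer in $[1,n]$, a pixel of the fiber is within distance $r$ of the center. In either case $A$ contains $r$ consecutive pixels of the fiber.

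In the remaining case assume $b\ge0$, exchanging $a_1$ and $a_2$ if necessary. The overlap is at least
$$\Big\lfloor\frac{a_1}{1-b}\Big\rfloor+\Big\lfloor\frac{a_2}{1+b}\Big\rfloor=r+1+\Big\lfloor\frac{a_1b}{1-b}\Big\rfloor-\Big\lceil\frac{a_2b}{1+b}\Big\rceil.$$
If the ceiling equals $j+1\ge2$, then $a_1b\ge a_2b-b>j(1+b)-b\ge j$, so the last floor is at least $j$. The overlap is therefore always at least $r$. ∎

By comparison, a union of whole rows and columns needs $2rn-r^2$ pixels for this guarantee.

**3.2. Curved fibers.** A fiber that can turn may cross each strip at the angle least favorable to the detector. Our main result quantifies this effect for arbitrary schemes.

Call $p\in[0,1]^d$ *achievable* if there are schemes $A_n$ with budget $s$ such that $\liminf k_i(A_n)/L\ge p_i$ for every $i$. Define
$$\mathcal P_\lambda=\Big\{p\in[0,1]^d:\ \sum_{i=1}^d\frac{\lambda p_i}{1-(1-\lambda)p_i}\le1\Big\}.\tag{3.1}$$

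**Theorem 3.2.** *Assume* (2.2).

(a) *If $\rho R\to\infty$, then every $p\in[0,1]^d$ is achievable, and $k^*=(1-o(1))L$.*

(b) *If $\rho R\to0$, then $p$ is achievable if and only if $p\in\mathcal P_\lambda$. Moreover,*
$$k^*=\frac{(1+o(1))\,L}{1+(d-1)\lambda}.\tag{3.2}$$

*Remark* 1. In the plane, (3.1) reads
$$(1-p_1)(1-p_2)\ge\lambda^2p_1p_2.$$
Unions of axis-parallel slices achieve exactly the simplex $\sum p_i\le1$. This simplex equals $\mathcal P_1$ and is strictly smaller than $\mathcal P_\lambda$ for $\lambda<1$. For $s=n^\beta$ and $R=n^\alpha$, the transition between (a) and (b) is at $\alpha+\beta=d$.

*Remark* 2. If a scheme could give fractional weight $\rho$ to every pixel, every fiber would receive weight $L$. Hence the averaging argument behind (2.1), or any other average over fibers chosen independently of $A$, cannot prove (b). The worst fiber has to be constructed from the scheme.

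The following parametrization will be useful. For $\|\nu\|_1=1$, set
$$q_i(\nu)=\frac{|\nu_i|}{|\nu_i|+\lambda(1-|\nu_i|)}.\tag{3.3}$$
The map $|\nu_i|\mapsto q_i$ is the inverse of the increasing function summed in (3.1). Thus $\mathcal P_\lambda$ consists of the nonnegative vectors dominated coordinatewise by some $q(\nu)$. The summed function is also convex, so $\mathcal P_\lambda$ is convex.

**3.3. A scheme of tilted strips.** Fix vectors $\nu^1,\dots,\nu^N$ of unit $\ell_1$ norm and a number $v_0\in(0,1]$. Choose a width $W\to\infty$ with $W=o(L)$ and $W=o(1/\rho)$, and put
$$S=\frac{N(W+2)}\rho,\qquad B=\frac{NW}{v_0},\qquad V=5NB.$$
For offsets $c_j$, let $\varphi_j(z)=\nu^j\cdot z-c_j$ and
$$\mathcal S_j(w)=\{z\in G:\operatorname{dist}(\varphi_j(z),S\mathbb Z)\le w/2\}.$$
This is a family of parallel strips of width $w$ and spacing $S$. Our scheme is
$$A=\bigcup_j\mathcal S_j(W+1)\ \cup\ \bigcup_{j<l}\big(\mathcal S_j(V)\cap\mathcal S_l(V)\big).\tag{3.4}$$
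The second term thickens the junctions, where a fiber could otherwise cross two strips at once.

If the offsets are independent and uniform in $[0,S)$, the expected density of $A$ is at most
$$\frac{N(W+1)}S+\frac{N^2V^2}{S^2}=\rho-\frac\rho{W+2}+O(\rho^2).$$
This is at most $\rho$ for large $n$. We fix offsets for which $|A|\le s$.

## 4. Theoretical analysis.

We first bound the overlaps of the scheme (3.4) from below. We then prove the converse for a continuous problem and transfer it to sets of pixels.

**4.1. Overlap with tilted strips.** The next lemma shows that the contributions of the different families add up.

**Lemma 4.1.** *Let $n$ be large, let $\gamma$ be admissible, and let $J\subset[1,n]$ be a closed interval. For each $j$ in a set $\mathcal J\subset\{1,\dots,N\}$, suppose that $\varphi_j\circ\gamma$ is $v_j$-Lipschitz on $J$, where $v_0\le v_j\le1$. Let $\Delta_j$ be the absolute difference of its values at the ends of $J$. Then at least*
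$$\sum_{j\in\mathcal J}\frac{W-1}{v_j}\Big(\frac{\Delta_j}S-3\Big)$$
*integers $t$ in the interior of $J$ satisfy $[\gamma(t)]\in A$. They can be chosen in disjoint runs of at least $W-1$ consecutive integers.*

*Proof.* For each $j\in\mathcal J$ and each multiple of $S$ attained by $\varphi_j\circ\gamma$ on $J$, select one time at which it is attained. Call this time a *passage* of family $j$. There are at least $\Delta_j/S-1$ such passages, and they are at least $S$ apart. Discard those within distance $B$ of an end of $J$, at most two per family. Assign each remaining passage the credit $(W-1)/v_j\le B/N$.

Group the passages into clusters by linking any two that are at most $2B$ apart. For large $n$ we have $2NB<S$. A cluster therefore has at most $N$ passages, all from different families. Note that rounding changes each $\varphi_j$ by at most $1/2$.

If a cluster is a single passage of family $j$, all integers within $W/(2v_j)$ of it give pixels of $\mathcal S_j(W+1)$. There are at least $W/v_j-1\ge(W-1)/v_j$ of them.

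If a cluster contains passages of two families $j\ne l$, take the integers within $B$ of its first passage. They are within $2NB$ of both passages, so they give pixels of $\mathcal S_j(V)\cap\mathcal S_l(V)$. There are at least $B$ of them, which covers the credit of the whole cluster.

The runs obtained from different clusters are disjoint and lie in the interior of $J$. ∎

*Proof of Theorem* 3.2(a). Fix $N\ge d$ and choose the $\nu^j$ so that any $d$ of them are linearly independent. By compactness, there is $v_0\in(0,1]$ such that, whenever $\|v\|_\infty=1$, at most $d-1$ indices satisfy $|\nu^j\cdot v|<v_0$. Choose $W$ with the additional property $W=o(\rho R)$, so that $S=o(\min(R,n))$.

Divide $[1,n]$ into intervals of equal length $T$, where $S=o(T)$ and $T=o(R)$. On each interval put $v_j=\max|\nu^j\cdot\gamma'|$. At least $N-d+1$ indices have $v_j\ge v_0$. Since $\nu^j\cdot\gamma'$ varies by at most $T/R=o(1)$, these indices satisfy $\Delta_j\ge(1-o(1))v_jT$. Summing Lemma 4.1 over the intervals gives, uniformly over all fibers,
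$$|A\cap\Gamma|\ge(1-o(1))(N-d+1)\frac{Wn}S=(1-o(1))\Big(1-\frac{d-1}N\Big)L.$$
As $N$ is arbitrary, this and (2.1) prove the claim. ∎

*Proof of achievability in Theorem* 3.2(b). Fix $\nu\ge0$ with $\|\nu\|_1=1$. Take $v_0=\lambda$ and the $N=2^d$ vectors $\nu^\tau=(\tau_1\nu_1,\dots,\tau_d\nu_d)$, where $\tau\in\{\pm1\}^d$. Along an $i$-curve, every $\varphi_\tau$ is Lipschitz with constant $\nu_i+\lambda(1-\nu_i)\in[\lambda,1]$. For $J=[1,n]$,
$$\sum_\tau\Delta_\tau\ge\sum_\tau\tau_i\,\nu^\tau\cdot(\gamma(n)-\gamma(1))=N\nu_i(n-1).$$
Lemma 4.1 gives $k_i(A)\ge(1-o(1))q_i(\nu)L-O(W)$. Hence every $q(\nu)$ is achievable, and so is every point of $\mathcal P_\lambda$. ∎

**4.2. A continuous problem.** Write $|\cdot|$ for the Frobenius norm of a matrix and $\langle\cdot\rangle$ for the average over the torus $\mathbb T=\mathbb R^d/2\mathbb Z^d$. The following version of the principle of [1], [6] is proved in Appendix A.

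**Lemma 4.2.** *Let $\Psi$ be a convex, positively $1$-homogeneous, $1$-Lipschitz function of $d\times d$ matrices that is nonnegative on matrices of rank at most one. Let $U:\mathbb R^d\to\mathbb R^d$ be Lipschitz, with $2\mathbb Z^d$-periodic Jacobian $M$. Suppose that $\Psi(M)\ge0$ outside a subset of $\mathbb T$ of relative measure at most $\eta\in(0,1)$. Then, for every $\varepsilon\in(0,1)$,*
$$\langle\Psi(M)\rangle\ge-\big(3\varepsilon+2\eta^{\varepsilon^3/22}\big)\langle|M|\rangle.$$

We apply the lemma to the map whose $i$th component is the least overlap that an $i$-curve must accumulate to reach a given point.

**Proposition 4.3.** *Let $g_n\ge0$ be Lipschitz functions on $[0,1]^d$ such that $\limsup\int g_n\le1$ and the measure of $\{g_n>0\}$ tends to zero. Let $p\in[0,\infty)^d$. Suppose that*
$$\int_0^1g_n(\gamma(t))\,dt\ge p_i\tag{4.1}$$
*for all $n$, all $i$, and all $i$-curves $\gamma:[0,1]\to[0,1]^d$. Then $p\in\mathcal P_\lambda$.*

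*Proof.* Extend $g=g_n$ to be even and $2$-periodic in each coordinate. Folding a curve into the cube preserves its slope bound, so (4.1) holds for all $i$-curves $[0,1]\to\mathbb R^d$. For $0\le x_i\le1$, define
$$u_i(x)=\min\Big\{p_i,\ \inf_\gamma\int_0^{x_i}g(\gamma(t))\,dt\Big\},$$
where the infimum is over $i$-curves with $\gamma(x_i)=x$. Translating, extending, and truncating curves shows that $u_i$ is Lipschitz. It is $2$-periodic in the transverse coordinates, vanishes at $x_i=0$, and equals $p_i$ at $x_i=1$.

A curve can be extended in any direction $v$ with $v_i=1$ and $|v_j|\le\lambda$ for $j\ne i$. Thus $\nabla u_i\cdot v\le g$ wherever $u_i$ is differentiable. Maximizing over $v$ gives
$$\partial_iu_i+\lambda\sum_{j\ne i}|\partial_ju_i|\le g\quad\text{a.e.}\tag{4.2}$$
Extend $u_i$ to be odd in $x_i$ and to increase by $2p_i$ when $x_i$ increases by $2$. The extension is Lipschitz and still satisfies (4.2).

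Let $M_{ij}=\partial_ju_i$. This matrix field is periodic, and $\langle M_{ii}\rangle=p_i\ge0$. By (4.2),
$$\langle|M_{ii}|\rangle\le2\langle g\rangle,\qquad\lambda\sum_{j\ne i}\langle|M_{ij}|\rangle\le\langle g\rangle.$$
Hence $\langle|M|\rangle$ is bounded uniformly in $n$. Also $\Phi(M)\le g$, where
$$\Phi(X)=\max\Big\{0,\ \max_i\Big(X_{ii}+\lambda\sum_{j\ne i}|X_{ij}|\Big)\Big\}.$$

Suppose that $p\notin\mathcal P_\lambda$. The set $\mathcal P_\lambda$ is compact and convex, contains the coordinate unit vectors, and is closed under decreasing coordinates toward zero. By separation, there is $w\ge0$ with
$$w\cdot p>1=\max_{q\in\mathcal P_\lambda}w\cdot q.$$
Put $\Psi(X)=\Phi(X)-\sum_iw_iX_{ii}$. This function is convex and positively $1$-homogeneous.

Consider a matrix $X=a\nu^{\mathsf T}$ with $\|\nu\|_1=1$. If $X_{ii}>0$, then $\Phi(X)\ge|a_i|\big(|\nu_i|+\lambda(1-|\nu_i|)\big)$, and so
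$$X_{ii}\le q_i(\nu)\Phi(X).$$
This inequality is trivial if $X_{ii}\le0$. Since $w\cdot q(\nu)\le1$, we obtain $\Psi(X)\ge0$.

Where $g=0$, (4.2) gives $M_{ii}\le0$ for all $i$, and hence $\Psi(M)\ge0$. Apply Lemma 4.2 to a fixed positive multiple of $\Psi$, letting first $n\to\infty$ and then $\varepsilon\to0$. We get
$$\langle g_n\rangle\ge\langle\Phi(M)\rangle=w\cdot p+\langle\Psi(M)\rangle\ge w\cdot p-o(1).$$
This contradicts $\limsup\int g_n\le1$. ∎

**4.3. Arbitrary sampling schemes.** Proposition 4.3 concerns Lipschitz curves, whereas our fibers have bounded curvature. Smoothing a curve amounts to blurring the scheme at scale $R$, and a scheme of scattered pixels may then cover the whole image. We therefore first show that a fiber can avoid scattered pixels, and we blur only the rest.

We use the following special case of the Lovász local lemma, in the conditional form given in [7]. Suppose that finitely many bad events are determined by independent random variables. Suppose that each has probability at most $\theta\le1/8$ and shares variables with at most two others. Then with positive probability none occurs. Conditioning on this multiplies by at most $(1-2\theta)^{-3}$ the probability of any event that shares variables with at most three bad events. The condition of the lemma holds because $\theta\le2\theta(1-2\theta)^2$.

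*Proof of the converse in Theorem* 3.2(b). Let $A=A_n$ have budget $s$, and suppose that $\liminf k_i(A)/L\ge p_i$ for all $i$, along some sequence of values of $n$. Fix $\lambda'\in(0,\lambda)$ and $\theta\in(0,1/8)$. Implicit constants may depend on these.

**Step 1: Random admissible curves.** Fix a smooth $\phi\ge0$, supported in $(-1,1)$, with $\sum_{a\in\mathbb Z}\phi(t-a)=1$. Then $\int\phi=1$. Choose $c\in(0,1]$ with $2c\|\phi'\|_\infty\le\lambda-\lambda'$. Let $m$ be the least positive integer with
$$m\ge R\,(\|\phi'\|_1+2\|\phi''\|_\infty).$$
Then $\rho m\to0$ and $m=o(n)$. Put $b=m/\theta$ and $D_0=b+4m$.

Let $\gamma:\mathbb R\to\mathbb R^d$ be an $i$-curve with slope bound $\lambda'$, whose transverse part $f$ takes values in $[1+D_0,n-D_0]^{d-1}$. Define
$$F(t)=\int f(t-mu)\phi(u)\,du+\sum_{a\in\mathbb Z}\zeta_a\,\phi(t/m-a),$$
where the $\zeta_a$ are independent and uniform in $[0,cm]^{d-1}$. In each coordinate,
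$$|F-f|\le2m,\qquad|F'|\le\lambda,\qquad|F''|\le1/R.$$

Let $Z$ be uniform in $[-b,b]^d$ and independent of the $\zeta_a$, and write $Z^\perp$ for its transverse part. The $i$-curve with transverse part $F(t-Z_i)+Z^\perp$ is admissible on $[1,n]$. Denote its fiber by $\widetilde\Gamma$.

**Step 2: Avoiding scattered pixels.** Partition $\mathbb Z^d$ into blocks of side $m$. Call a block *light* if it contains at most
$$7^{-d}\,\theta\,(cm/2)^{d-1}$$
pixels of $A$, and *heavy* otherwise. Let $A'$ be the part of $A$ in heavy blocks. There are $O(s/m^{d-1})$ heavy blocks.

Condition on $Z$. Window $a$ consists of the integers $t\in[1,n]$ with $(t-Z_i)/m\in[a,a+1)$. The pixel visited at such a time depends only on $\zeta_a$ and $\zeta_{a+1}$. One of these has coefficient at least $1/2$, so any given pixel is visited with probability at most $(2/(cm))^{d-1}$.

All pixels that can be visited in a window lie in a cube of side $6m$, and hence in at most $7^d$ blocks. The bad event that the fiber meets $A\setminus A'$ in window $a$ therefore has probability at most $\theta$. Apply the local lemma to the events that the pixel at time $t$ belongs to $A'$, and sum over $t$. This gives
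$$k_i(A)\le\mathbb E\big[|A'\cap\widetilde\Gamma|\ \big|\ Z,\text{ no bad event}\big]\le(1-2\theta)^{-3}\,\mathbb E\big[|A'\cap\widetilde\Gamma|\ \big|\ Z\big].\tag{4.3}$$

**Step 3: Blurring the remaining pixels.** Now condition on the $\zeta_a$ instead. For a pixel $z$, the variable $t=z_i-Z_i$ is uniform in $[z_i-b,z_i+b]$. Given $t$, the probability that $z\in\widetilde\Gamma$ is at most $(2b)^{1-d}$. It vanishes unless $\|F(t)-z^\perp\|_\infty\le b+1/2$. Consequently,
$$\Pr(z\in\widetilde\Gamma)\le(2b)^{-d}\int\mathbf 1\{\|\gamma(t)-z\|_\infty\le b+3m\}\,dt.\tag{4.4}$$

Take a Lipschitz function $\psi:\mathbb R^d\to[0,1]$ that equals $1$ for $\|x\|_\infty\le b+3m$ and $0$ for $\|x\|_\infty\ge D_0$. Set
$$g(x)=(2b)^{-d}\sum_{z\in A'}\psi(x-z).$$
This function depends on neither $i$ nor $\gamma$, and $\int g\le(1+4\theta)^ds$. Each heavy block contributes $O(m^d)$ to the measure of $\{g>0\}$. That measure is therefore $O(sm)=o(n^d)$. By (4.3) and (4.4), every curve $\gamma$ of step 1 satisfies
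$$\int g(\gamma(t))\,dt\ge(1-2\theta)^3k_i(A).\tag{4.5}$$

**Step 4: The image boundary.** The function $g$ is supported in $Q=[1-D_0,n+D_0]^d$. It remains to extend (4.5) to curves that run near the boundary of $Q$. Define the *depth* of a coordinate as its distance from the nearer end of $[1-D_0,n+D_0]$. Let $E_D$ be the set of points of $Q$ having some coordinate of depth in $(D,2D]$.

Consider the values $D=2D_0,4D_0,8D_0,\dots$ not exceeding $n/4$. Their number tends to infinity, and each point belongs to at most $d$ of the sets $E_D$. We can therefore fix one with $\int_{E_D}g=o(s)$.

Let $\pi_i:Q\to Q$ reflect every coordinate $j\ne i$ of depth $u<D$ to depth $2D-u$, leaving the others unchanged. This map is piecewise isometric and at most $2^{d-1}$-to-one. Every point that it moves lands in $E_D$. Hence the Lipschitz function $\bar g=\max_i g\circ\pi_i$ satisfies
$$\int_Q\bar g\le\int g+d\,2^{d-1}\int_{E_D}g\le\big((1+4\theta)^d+o(1)\big)s,$$
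and $\{\bar g>0\}$ has measure $o(n^d)$.

If $\gamma$ is any $i$-curve with slope bound $\lambda'$ crossing $Q$, then $\pi_i\circ\gamma$, continued parallel to axis $i$, is a curve as in step 1. Thus (4.5) holds for $\gamma$ with $\bar g$ in place of $g$.

**Step 5: Conclusion.** Write $Q=x_0+n'[0,1]^d$, where $n'=(1+o(1))n$, and define
$$g_n(x)=\frac{n'}{(1+4\theta)^dL}\,\bar g(x_0+n'x).$$
For large $n$, these functions satisfy the hypotheses of Proposition 4.3 with slope bound $\lambda'$ and vector $(1-2\theta)^4(1+4\theta)^{-d}p$. This vector therefore lies in $\mathcal P_{\lambda'}$. Letting $\theta\to0$ and then $\lambda'\to\lambda$ gives $p\in\mathcal P_\lambda$.

Finally, the largest $u$ with $(u,\dots,u)\in\mathcal P_\lambda$ is $1/(1+(d-1)\lambda)$. Since the argument applies along every subsequence, (3.2) follows. ∎

*Remark* 3. Theorem 3.2 also holds for fibers of $\ell$ pixels at arbitrary positions, provided that $\ell$ divides $n$ and $L$ is redefined as $\rho\ell\to\infty$. For achievability, replace $[1,n]$ in section 4.1 by the parameter interval of the fiber. For the converse, partition the image into cubes of side $\ell$, and apply the theorem to a cube containing at most $\rho\ell^d$ sampled pixels.

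**4.4. Probability of error.** The KL criterion ignores the number of competing fibers. At high contrast it nevertheless determines the optimal error exponent. Let $\mathrm{Err}^*$ be the infimum, over schemes with budget $s$ and over tests, of the false alarm probability plus the worst-case miss probability.

**Corollary 4.4.** *Let $s=n^\beta$ and $R=n^\alpha$, with fixed $d-1<\beta<d$ and $\alpha\ge0$, where $\alpha+\beta\ne d$. If $\mu/\sigma\to\infty$, however slowly, then*
$$\ln\frac1{\mathrm{Err}^*}=(1+o(1))\,\frac{\mu^2L}{8\sigma^2}\times\begin{cases}1,&\alpha+\beta>d,\\[2pt](1+(d-1)\lambda)^{-1},&\alpha+\beta<d.\end{cases}$$

*Proof.* Every scheme has a fiber with overlap at most $k^*$. Testing against that fiber alone gives
$$\mathrm{Err}^*\ge2\Pr\big(\mathcal N(0,1)>\mu\sqrt{k^*}/2\sigma\big)=\exp\big(-(1+o(1))\mu^2k^*/8\sigma^2\big).$$

Conversely, fix $\varepsilon\in(0,1)$ and put $r=\lfloor(1-\varepsilon)k^*\rfloor$. Use the appropriate scheme of section 4.1 with $W=\ln n$. By Lemma 4.1, every fiber contains a set of $r$ sampled pixels arranged in at most $r/(W-1)+1$ runs. A run is specified by its axis, its first pixel, its length, and one of $3^{d-1}$ choices at each step. There are thus only $e^{O(r)}$ such sets.

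Declare a fiber if the sum of $I$ over one of these sets exceeds $\mu r/2$. By a union bound, the total error is at most $\exp(O(r)-\mu^2r/8\sigma^2)$. Since $\mu/\sigma\to\infty$ and $\varepsilon$ is arbitrary, the exponent is $(1+o(1))\mu^2k^*/8\sigma^2$. Theorem 3.2 gives the value of $k^*$. ∎

## 5. Discussion.

Whether the same pixels can serve all orientations is decided by two lengths: the turning scale $R$ of the fiber and the mean distance $1/\rho$ between samples along it. Stiff fibers can be intercepted in all orientations at asymptotically no extra cost. For flexible fibers, no arrangement of pixels improves asymptotically on tilted strips. The loss is caused by sparse sampling, since it is absent when the whole image is read.

Several questions remain. We have not determined the price when $\rho R$ tends to a positive constant. The error term in Lemma 4.2 decays only as a power of $1/\ln(1/\eta)$, so our converse says little about images of moderate size. The schemes (3.4) were chosen for their overlap, and we have not given a fast algorithm for scanning them. Finally, the converse concerns schemes fixed in advance, and it does not apply to randomized or adaptive sampling.

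## Appendix A. Proof of Lemma 4.2.

We construct a function of $M$ whose average decreases under the heat flow. Using differential constraints to gain a small power is a classical device; see [11]. By scaling, assume $\langle|M|\rangle=1$, the case $M=0$ being trivial.

*An auxiliary function.* Average $\Psi$ over rotations of the Euclidean space of matrices, using a smooth probability density supported near the identity rotation. This gives a convex, positively $1$-homogeneous, $1$-Lipschitz function $\widetilde\Psi$, smooth away from $0$, with $|\widetilde\Psi(X)-\Psi(X)|\le\varepsilon|X|$. Put $h(X)=\widetilde\Psi(X)+2\varepsilon|X|$. Then $h$ is convex and $3$-Lipschitz, and
$$-|X|\le\Psi(X)+\varepsilon|X|\le h(X)\le\Psi(X)+3\varepsilon|X|.\tag{A.1}$$
If $h(X)<0$, every matrix $Y$ of rank at most one satisfies
$$|X-Y|\ge\Psi(Y)-\Psi(X)>\varepsilon|X|.\tag{A.2}$$

Set $\delta=\varepsilon^3/11$ and $T=\eta^{-1/2}$, and define the continuous function
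$$H(X)=\begin{cases}(|X|/T)^\delta\,h(X),&h(X)<0\text{ and }|X|<T,\\ h(X),&\text{otherwise.}\end{cases}$$
Note that $H\ge h$. Let $M_t=e^{t\Delta}M$. For $t>0$ this field is smooth, and $\partial_l(M_t)_{ij}=\partial_j(M_t)_{il}$.

*A pointwise estimate.* Consider a point where $X=M_t(x)$ has $h(X)<0$. Write $X=r\omega$ with $r=|X|$. Decompose
$$Y_l:=\partial_lM_t=a_l\omega+N_l,\qquad N_l\perp\omega,$$
and put $\Sigma=\sum_l|N_l|^2$. The symmetry of derivatives gives
$$a_l\omega_{ij}-a_j\omega_{il}=(N_j)_{il}-(N_l)_{ij}.$$
Squaring and summing over $i,j,l$ yields $|a|^2-|\omega a|^2\le2\Sigma$.

For $a\ne0$, the left side equals $|a|^2|\omega-\omega\hat a\hat a^{\mathsf T}|^2$, where $\hat a=a/|a|$. By (A.2) it is at least $\varepsilon^2|a|^2$. Therefore
$$\sum_l|Y_l|^2=|a|^2+\Sigma\le3\varepsilon^{-2}\Sigma.\tag{A.3}$$

Convexity of $\widetilde\Psi$ gives $D^2h[Y_l,Y_l]\ge2\varepsilon|N_l|^2/r$. Using $|h|\le r$ and $|Dh|\le3$, we obtain
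$$\begin{aligned}D^2(|X|^\delta h)[Y_l,Y_l]&=r^\delta D^2h[Y_l,Y_l]+2\delta r^{\delta-1}a_l\,Dh[Y_l]+\delta r^{\delta-2}h\,\big(|N_l|^2+(\delta-1)a_l^2\big)\\&\ge r^{\delta-1}\big(2\varepsilon|N_l|^2-7\delta|Y_l|^2\big).\end{aligned}$$
By (A.3), the sum over $l$ is at least $r^{\delta-1}(2\varepsilon-21\delta\varepsilon^{-2})\Sigma\ge0$. The chain rule now gives
$$(\partial_t-\Delta)\big(|M_t|^\delta h(M_t)\big)\le0\quad\text{wherever }h(M_t)<0.\tag{A.4}$$

*Monotonicity.* Fix $0<t_0<t_1$ and $\kappa>0$. Let $v$ solve the heat equation on $\mathbb T$ with $v(\cdot,t_0)=H(M_{t_0})$. Suppose that $H(M_t)-v-\kappa(t-t_0)$ has a positive maximum over $\mathbb T\times[t_0,t_1]$. It is attained at a point $(x,t)$ with $t>t_0$. Let $X=M_t(x)$.

If $h(X)<0$ and $|X|<T$, set $H_0=H$, which is smooth near $X$. Otherwise, let $H_0$ be an affine supporting function of $h$ at $X$. In both cases $H_0\le H$, with equality at $X$. Thus $H_0(M_t)-v-\kappa(t-t_0)$ also has a maximum at $(x,t)$, which forces
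$$(\partial_t-\Delta)H_0(M_t)\ge\kappa$$
there. This contradicts (A.4) in the first case and the heat equation in the second.

Letting $\kappa\to0$ and averaging, we find $\langle H(M_{t_1})\rangle\le\langle H(M_{t_0})\rangle$. The fields $M_t$ are uniformly bounded. They converge to $M$ in $L^1$ as $t\to0$, and to $\langle M\rangle$ as $t\to\infty$. Since $|\langle M\rangle|\le1<T$,
$$\langle H(M)\rangle\ge H(\langle M\rangle)\ge-T^{-\delta}.$$

*Conclusion.* By (A.1), $H(M)$ differs from $h(M)$ only where $\Psi(M)<0$, and there by at most $T$. Hence
$$\langle\Psi(M)\rangle\ge\langle h(M)\rangle-3\varepsilon\ge-T^{-\delta}-T\eta-3\varepsilon\ge-2\eta^{\delta/2}-3\varepsilon.\qquad∎$$
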